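# Passive Petrov–Galerkin operator inference with a sharp, system-independent error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator inference fits a reduced model to projected snapshots by least squares. For port-Hamiltonian systems, an energy-based Petrov–Galerkin projection makes stable models more likely, but it guarantees neither stability nor accuracy, and it requires the Hamiltonian. We address all three limitations. Under the usual rank condition, one small symmetric eigendecomposition turns the projected snapshots into a port-Hamiltonian model. On a training trajectory started from rest, its squared energy-norm error never exceeds the sum of the neglected eigenvalues of a proper orthogonal decomposition of states and derivatives. The constant is one for every dimension, stiffness, damping, and time horizon, and no method based on a subspace of the same dimension admits a smaller constant. We also treat unseen inputs and nonquadratic Hamiltonians. If the Hamiltonian is unknown, a semidefinite program of reduced size provides a test basis with an a priori error bound. A mass-spring example shows that neither intrusive projection nor least-squares inference, with or without structural constraints, satisfies our main bound with any universal constant.

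**Keywords:** operator inference, port-Hamiltonian systems, Petrov–Galerkin projection, proper orthogonal decomposition, a priori error bounds

## 1. Introduction

Snapshot-based model order reduction (MOR) rests on the expectation that a subspace which captures the data also carries an accurate dynamical model. Proper orthogonal decomposition (POD) supplies the subspace. When the full-order operators are inaccessible, operator inference (OpInf) [1] supplies the dynamics by regression. Small neglected singular values, however, do not make the resulting reduced-order model (ROM) accurate, or even stable.

Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger [2] recently combined OpInf with the test basis $W=QV$. Here $V$ is the trial basis and $Q$ is the energy matrix of a port-Hamiltonian (pH) system. Intrusive projection with this pair preserves passivity. They found that, in the presence of inputs, the inferred operators need not approach the intrusive ones. Accordingly, stability is encouraged but not guaranteed: 68% of their poroelasticity ROMs are stable. They also left open how to choose $W$ satisfactorily when $Q$ is unknown.

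We show that the intrusive operators need not be recovered, because a different model has a stronger guarantee. It is computed in closed form from the same projected data and is always pH. On the training trajectory, its state $x_r$ satisfies

$$
\|x(t)-Vx_r(t)\|_Q^2\le\|x_\perp(0)\|_Q^2+2\Big(\int_0^{t_f}\|x_\perp\|_Q^2\Big)^{1/2}\Big(\int_0^{t_f}\|\dot x_\perp\|_Q^2\Big)^{1/2}\tag{1.1}
$$

for all $t\in[0,t_f]$, where $x_\perp$ is the error of the best approximation from the trial space. The right-hand side is exactly the Cauchy–Schwarz bound for $\|x_\perp(t)\|_Q^2$. The learned model therefore obeys the same estimate as the best approximation itself.

### 1.1. Contributions

Our results form two groups. The first assumes that $Q$ is known.

1. *Closed-form passive inference.* Theorem 3.1 constructs a pH model at the same order of cost as OpInf, without a regularization parameter.
2. *System-independent error bounds.* Theorem 3.3 proves (1.1) for every trial space. It also bounds the output error under resistive coupling, and it extends to other trajectories through a factor that measures how well the snapshots cover them. For data of full rank, Theorem 3.4 gives a second model whose bound holds for all inputs without this factor.
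3. *Separation and optimality.* Intrusive projection and least-squares inference can have relative error one while the right-hand side of (1.1) tends to zero (Proposition 4.1). Our constant is optimal among all methods based on a linear trial space (Proposition 4.2).

The second group relaxes the assumptions on the Hamiltonian.

4. *Learning the test basis.* Theorem 3.7 determines $W$ by convex optimization, with an a priori bound and without energy measurements. Remark 3.8 extends the state bound to every Lyapunov stable linear system.
5. *Nonquadratic Hamiltonians.* Theorem 3.9 gives a bound for nonlinear pH systems whose constants involve neither the structure and dissipation matrices nor the learned operators.

### 1.2. Literature Review and State of the Art

#### 1.2.1. Error Bounds for Snapshot-based Reduction

The use of derivative snapshots in POD error analysis goes back to [3], and their role in pointwise estimates is clarified in [4]. For intrusive reduction of pH systems, the a priori bounds of [5] have constants that depend on the system and the final time. The a posteriori bounds of [6] use full-order residuals. Reprojection [7] recovers intrusive operators exactly, but requires a modified sampling procedure.

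The closest nonintrusive estimate is that of Geng, Ju, Kramer, and Wang [8, Thm. 1]. It retains the regression residual as a separate term, and its constant depends on the final time and on the learned operators. Bounds of a different kind, based on generalized Gramians computed from data, are given in [9]. We know of no earlier a priori POD bound for forced passive systems with a universal constant.

#### 1.2.2. Identification of Passive Models and Test Spaces

The methods in [2, Sec. 3.2.3], [8], and [10] impose the pH structure on a least-squares fit. The initialization in [10, Thm. 3.7] clips eigenvalues of the matrix $S$ used below, after compressing it to the row space of the regressors. Our construction needs the uncompressed matrix.

Oblique projections are learned by nonconvex optimization in [11] and by empirical balancing in [12]. Storage functions are computed from data through matrix inequalities in [13]. Table 1 compares the closest methods.

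**Table 1.** Guarantees of selected reduction methods for pH systems.

| Method | Extra information | Always pH | A priori trajectory bound |
|---|---|---|---|
| Intrusive projection [5] | full model | yes | system-dependent constant |
| Petrov–Galerkin OpInf [2] | $Q$ | no | none |
| Convex pH inference [2] | none | yes | none |
| pH dynamic mode decomposition [10] | $Q$ | yes | none |
| pH-OpInf [8] | Hamiltonian | yes | involves residual and learned operators |
| Theorem 3.3 | $Q$ | yes | POD tail, constant one |
| Theorem 3.7 | scalar lower bound on $Q$ | yes | POD tails, constant depends only on bounds for $Q$ |

#### 1.2.3. Origins of the Tools

Bounding simulation errors by incremental dissipation inequalities is the idea behind the robust identification error of Tobenkin, Manchester, and Megretski [14]. The quantity controlled in Theorem 3.1 is the gap of a Fitzpatrick function [15]. Kramkov and Sîrbu [16, Sec. 4] minimize its expectation for Gaussian measures by an indefinite principal component analysis. For nondegenerate data, the graph of our spectral model is their optimal subspace, with the snapshot Gram matrix as covariance. Our proof, which also covers degenerate data, uses the factorization argument of Douglas [17].

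The new step is to apply this construction to energy-orthogonally projected snapshots and to bound its optimal value by the projection error alone. The model in Theorem 3.4 turns out to be a generalized singular perturbation approximation; see [18] for its theory in balanced coordinates. Theorem 3.9 uses the relative energy method [19].

### 1.3. Organization of the Manuscript

Section 2 fixes the setting. Section 3 contains the method and its analysis. Section 4 presents two exactly solvable examples, and Section 5 concludes.

### 1.4. Notation

We write $\operatorname{sym}A=\frac12(A+A^\top)$, and $A^\dagger$ for the pseudoinverse. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm, and the nuclear norm. For $Q\succ0$, we set $\|X\|_Q=\|Q^{1/2}X\|_F$, for vectors as well as matrices.

For symmetric $S$, the matrix $S_+$ is obtained by replacing the negative eigenvalues by zero. Diagonalization shows that

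$$
\operatorname{tr}S_+=\max_{0\preceq\Gamma\preceq I}\operatorname{tr}(\Gamma S)=\min_{\Omega\succeq0,\ \Omega\succeq S}\operatorname{tr}\Omega.\tag{1.2}
$$

In particular, $S\mapsto\operatorname{tr}S_+$ is monotone, subadditive, and convex. If $S=\operatorname{sym}(X_1^\top QX_2)$, then

$$
\operatorname{tr}S_++\operatorname{tr}(-S)_+=\|S\|_*\le\|X_1\|_Q\|X_2\|_Q.\tag{1.3}
$$

## 2. Preliminaries

The full-order model (FOM) is

$$
\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{2.1}
$$

with $x(t)\in\mathbb R^n$ and $u(t),y(t)\in\mathbb R^m$. A trajectory is a solution on an interval $[0,t_f]$ with square integrable input.

### 2.1. Port-Hamiltonian Systems

The FOM is pH with energy matrix $Q\succ0$ if

$$
x^\top Q(Ax+Bu)\le u^\top(Cx+Du)\qquad\text{for all }x,u.\tag{2.2}
$$

This is equivalent to the usual definition through structure and dissipation matrices; see [10, Sec. 2.2]. Lossless systems are included.

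Let $V,W\in\mathbb R^{n\times r}$ be such that $E=W^\top V$ is symmetric positive definite. We seek ROMs of the form

$$
\begin{bmatrix}E\dot x_r\\-y_r\end{bmatrix}=M\begin{bmatrix}x_r\\u_r\end{bmatrix},\qquad Ex_r(0)=W^\top x(0).\tag{2.3}
$$

If $\operatorname{sym}M\preceq0$, this ROM is pH with Hamiltonian $\frac12x_r^\top Ex_r$, and hence passive and Lyapunov stable.

To compare the two systems, we drive both by the same source through a resistance $\rho\ge0$:

$$
u_r+\rho y_r=u+\rho y.\tag{2.4}
$$

The case $\rho=0$ is the ordinary simulation with $u_r=u$. The feedthrough matrix $D_r$ of a pH ROM satisfies $\operatorname{sym}D_r\succeq0$. Thus $I+\rho D_r$ is invertible, and (2.3)–(2.4) has a unique solution.

### 2.2. Snapshots and Operator Inference

We are given $X,\dot X\in\mathbb R^{n\times N}$ and $U,Y\in\mathbb R^{m\times N}$ with

$$
\dot X=AX+BU,\qquad Y=CX+DU.\tag{2.5}
$$

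The columns may be weighted and may come from several trajectories. Inexact data are discussed in Remark 3.6.

Unless stated otherwise, $V$ is any matrix of full column rank and $W=QV$. Then $\Pi=VE^{-1}W^\top$ is the $Q$-orthogonal projector onto the range of $V$. We put

$$
X_r=E^{-1}W^\top X,\qquad X_\perp=(I-\Pi)X,\qquad x_\perp=(I-\Pi)x,
$$

and use the same notation for derivatives. The regression matrices are

$$
T=\begin{bmatrix}X_r\\U\end{bmatrix},\qquad Z=\begin{bmatrix}E\dot X_r\\-Y\end{bmatrix}.\tag{2.6}
$$

Petrov–Galerkin OpInf [2] chooses $M=ZT^\dagger$. As in the decomposition theorem of [2], **we assume throughout that $T$ has full row rank**.

For a fixed $\lambda>0$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of

$$
Q^{1/2}\big[\lambda^{1/2}X,\ \lambda^{-1/2}\dot X\big].
$$

We call $V$ a POD basis if $Q^{1/2}V$ consists of $r$ leading left singular vectors. In that case,

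$$
\tau_r^2:=\sum_{j>r}\sigma_j^2=\lambda\|X_\perp\|_Q^2+\lambda^{-1}\|\dot X_\perp\|_Q^2\ge2\|X_\perp\|_Q\|\dot X_\perp\|_Q.\tag{2.7}
$$

### 2.3. Trajectories Covered by the Data

An error bound in terms of snapshots must relate them to the trajectory being predicted.

**Definition 2.1.** A trajectory is *$\kappa$-covered* if

$$
\int_0^{t_f}\begin{bmatrix}x\\u\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}^\top dt\preceq\kappa\begin{bmatrix}X\\U\end{bmatrix}\begin{bmatrix}X\\U\end{bmatrix}^\top.\tag{2.8}
$$

The number $\kappa$ does not depend on $r$, $V$, or $Q$. Three cases are relevant.

1. Suppose the snapshots sample a continuous trajectory and are scaled by square roots of positive quadrature weights. This trajectory has $\kappa=1$ if the rule is exact for the integral in (2.8), and $\kappa\to1$ for a convergent rule. Remark 3.5 gives a fully discrete version with $\kappa=1$.
2. Suppose a trajectory from rest is $\kappa$-covered, and pass its input through a scalar causal filter with $\mathcal H_\infty$-norm $\gamma$. Every linear functional of $(x,u)$ undergoes the same filtering, so the new trajectory is $\gamma^2\kappa$-covered.
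3. If $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ has full row rank, every trajectory is $\kappa$-covered for some finite $\kappa$.

**Lemma 2.2.** *For a $\kappa$-covered trajectory there is $c\in L^2(0,t_f;\mathbb R^N)$ with*

$$
(x,\dot x,u,y)=(Xc,\dot Xc,Uc,Yc)\quad\text{a.e.},\qquad\int_0^{t_f}cc^\top dt\preceq\kappa I.\tag{2.9}
$$

*Proof.* Let $\Phi=\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$. Testing (2.8) with vectors orthogonal to the range of $\Phi$ shows that $\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ lies in this range almost everywhere. Hence $c=\Phi^\dagger\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ satisfies $x=Xc$ and $u=Uc$. The other two identities follow from (2.5). Finally, (2.8) gives $\int cc^\top\preceq\kappa\,\Phi^\dagger\Phi\preceq\kappa I$. ∎

## 3. Methodology

The method is based on three symmetric $N\times N$ matrices:

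$$
S=\operatorname{sym}(T^\top Z),\qquad S_\perp=\operatorname{sym}(X_\perp^\top Q\dot X_\perp),\qquad S_Q=\operatorname{sym}(X^\top Q\dot X-U^\top Y).
$$

For a combination $c$ of snapshots, $c^\top Sc$ is the rate of change of the resolved energy minus the supplied power. Since $\Pi$ is $Q$-orthogonal,

$$
S_Q=S+S_\perp.\tag{3.1}
$$

For a pH system, (2.2) and (2.5) give $S_Q\preceq0$. The projected data can therefore violate passivity only to second order in the projection error. We now show that the size of this violation controls the simulation error of a suitable model.

### 3.1. Passive Operator Inference in Closed Form

Call a symmetric matrix $\Omega$ *admissible* if $\Omega\succeq0$ and $\Omega\succeq S$. With $T_a=\frac12(T-Z)$ and $T_b=\frac12(T+Z)$, define

$$
\Theta=T_b\,(T_a^\top T_a+\Omega)^\dagger\,T_a^\top,\qquad M_\Omega=(\Theta-I)(\Theta+I)^{-1}.\tag{3.2}
$$

**Theorem 3.1 (Passive inference).** *Let $T,Z\in\mathbb R^{(r+m)\times N}$ be arbitrary, with $T$ of full row rank, and let $\Omega$ be admissible. Then $M_\Omega$ is well defined, and*

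$$
(Tc-w)^\top(Zc-M_\Omega w)\le c^\top\Omega c\qquad\text{for all }c\in\mathbb R^N,\ w\in\mathbb R^{r+m}.\tag{3.3}
$$

*Moreover, $\operatorname{sym}M_\Omega\preceq0$, and $M_\Omega Tc=Zc$ for every $c\in\ker\Omega$.*

*Conversely, if (3.3) holds for a symmetric $\Omega$ and any matrix in place of $M_\Omega$, then $\Omega$ is admissible.*

*Proof.* We use the identity

$$
p^\top q=\big\|\tfrac12(p+q)\big\|^2-\big\|\tfrac12(p-q)\big\|^2.\tag{3.4}
$$

Set $R=\left[\begin{smallmatrix}T_a\\\Omega^{1/2}\end{smallmatrix}\right]$. By (3.4), the inequality $S\preceq\Omega$ says that $\|T_bc\|\le\|Rc\|$ for all $c$. Thus $\ker R\subseteq\ker T_b$, which gives $T_b=T_bR^\dagger R$. It also follows that

$$
\|T_bR^\dagger v\|\le\|RR^\dagger v\|\le\|v\|\qquad\text{for all }v.
$$

Since $R^\dagger=(R^\top R)^\dagger R^\top$, the contraction $T_bR^\dagger$ has the block form $[\Theta,\ \Theta']$, with $\Theta$ as in (3.2). For every $a\in\mathbb R^{r+m}$ we obtain

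$$
\|T_bc-\Theta a\|^2=\|\Theta(T_ac-a)+\Theta'\Omega^{1/2}c\|^2\le\|T_ac-a\|^2+c^\top\Omega c.
$$

By (3.4), this is equivalent to

$$
\big(Tc-(\Theta+I)a\big)^\top\big(Zc-(\Theta-I)a\big)\le c^\top\Omega c.\tag{3.5}
$$

Suppose that $(\Theta+I)a=0$. Applying (3.5) to $ha$ gives $c^\top Sc+2h\,a^\top Tc\le c^\top\Omega c$ for all $c$ and all real $h$. Hence $T^\top a=0$, and so $a=0$. Therefore $\Theta+I$ is invertible, and the substitution $w=(\Theta+I)a$ proves (3.3).

Taking $c=0$ in (3.3) gives $w^\top M_\Omega w\le0$. For $c\in\ker\Omega$, taking $w=Tc-hv$ gives

$$
h\,v^\top(Zc-M_\Omega Tc)+h^2v^\top M_\Omega v\le0
$$

for all $h$ and $v$. This forces $Zc=M_\Omega Tc$.

For the converse, take $w=Tc$ and $w=0$ in (3.3). ∎

By (1.2), the admissible matrix of least trace is $S_+$. We call the ROM (2.3) with $M=M_{S_+}$ the **spectral model**.

This model has a simple interpretation. Let the columns of $\Psi$ span the eigenspaces of $S$ with nonpositive eigenvalues. If $T\Psi$ has full row rank, Theorem 3.1 gives

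$$
M_{S_+}=(Z\Psi)(T\Psi)^\dagger.\tag{3.6}
$$

This is ordinary OpInf after deleting the energy-generating eigendirections from the data.

The condition on $T\Psi$ holds whenever $\left[\begin{smallmatrix}T\\Z\end{smallmatrix}\right]$ has full row rank. Indeed, $S$ then has $r+m$ negative eigenvalues by Sylvester's law of inertia. The matrix $T$ is injective on the span of their eigenvectors, because $Tc=0$ implies $c^\top Sc=0$.

No $N\times N$ matrix needs to be formed. A thin QR factorization of $[T^\top,Z^\top]$ reduces $S$ to order at most $2(r+m)$. Given the projected data, the total cost is $O(N(r+m)^2)$.

### 3.2. Error Analysis

We measure state and output errors together by

$$
\mathcal E(t)=\|x(t)-Vx_r(t)\|_Q^2+2\rho\int_0^t\|y-y_r\|^2\,ds.
$$

The next lemma uses none of (2.1), (2.2), and (2.5). This will matter when $Q$ is learned.

**Lemma 3.2 (Error balance).** *Let $Q\succ0$ and the data be arbitrary, with $T$ of full row rank. Let $x$ be absolutely continuous, and let $(x,\dot x,u,y)$ satisfy (2.9). For admissible $\Omega$, the ROM (2.3)–(2.4) with $M=M_\Omega$ satisfies*

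$$
\mathcal E(t)\le\|x_\perp(0)\|_Q^2+2\int_0^tc^\top(\Omega+S_\perp)c\,ds.\tag{3.7}
$$

*For the spectral model,*

$$
\mathcal E(t)\le\|x_\perp(0)\|_Q^2+2\kappa\Big(\operatorname{tr}(S_Q)_++\|X_\perp\|_Q\|\dot X_\perp\|_Q\Big).\tag{3.8}
$$

*Proof.* Put $\delta=E^{-1}W^\top x-x_r$, so that $\delta(0)=0$. The decomposition $x-Vx_r=V\delta+x_\perp$ is $Q$-orthogonal. Consequently,

$$
\tfrac12\dot{\mathcal E}=\delta^\top E\dot\delta+\rho\|y-y_r\|^2+c^\top S_\perp c.
$$

Choose $w=\left[\begin{smallmatrix}x_r\\u_r\end{smallmatrix}\right]$. By (2.3), (2.4), and (2.9),

$$
Tc-w=\begin{bmatrix}\delta\\-\rho(y-y_r)\end{bmatrix},\qquad Zc-Mw=\begin{bmatrix}E\dot\delta\\-(y-y_r)\end{bmatrix}.
$$

Thus (3.3) gives $\frac12\dot{\mathcal E}\le c^\top(\Omega+S_\perp)c$, and integration proves (3.7).

Now let $\Omega=S_+$ and $\Gamma=\int_0^tcc^\top ds$. Since $0\preceq\Gamma\preceq\kappa I$, (1.2) gives

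$$
\int_0^tc^\top(S_++S_\perp)c\,ds=\operatorname{tr}\big(\Gamma(S_++S_\perp)\big)\le\kappa\big(\operatorname{tr}S_++\operatorname{tr}(S_\perp)_+\big).
$$

By (3.1) and subadditivity,

$$
\operatorname{tr}S_+\le\operatorname{tr}(S_Q)_++\operatorname{tr}(-S_\perp)_+.
$$

Applying (1.3) to $S_\perp$ yields (3.8). ∎

The dynamical error is controlled by the negative eigenvalues of $S_\perp$, and the projection error by its positive eigenvalues. No eigenvalue is counted twice, which explains the constant in our main result.

**Theorem 3.3 (System-independent error bound).** *Let the FOM be pH with energy matrix $Q$, and let the data satisfy (2.5). Let $V$ be any trial basis for which $T$ has full row rank. Then the spectral model is pH. For every $\kappa$-covered trajectory, every $\rho\ge0$, and every $t\in[0,t_f]$,*

$$
\|x(t)-Vx_r(t)\|_Q^2+2\rho\int_0^t\|y-y_r\|^2ds\le\|x_\perp(0)\|_Q^2+2\kappa\|X_\perp\|_Q\|\dot X_\perp\|_Q.\tag{3.9}
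$$

*In particular, if $V$ is a POD basis and $x(0)=0$, then*

$$
\max_{0\le t\le t_f}\|x(t)-Vx_r(t)\|_Q^2\le\kappa\sum_{j>r}\sigma_j^2.\tag{3.10}
$$

*Proof.* The model is pH by Theorem 3.1. Lemma 2.2 supplies (2.9), and $S_Q\preceq0$ gives $\operatorname{tr}(S_Q)_+=0$. Hence (3.9) follows from (3.8), and (3.10) follows from (2.7). ∎

When (2.8) is an equality with $\kappa=1$, we obtain (1.1). The output is controlled only for $\rho>0$. Some weight on the ports is unavoidable, since replacing $(u,y)$ by $(u/\theta,\theta y)$ preserves passivity and leaves the right-hand side of (3.9) unchanged.

The factor $\kappa$ can be large for inputs unlike the training input. For data of full rank, a second choice of $\Omega$ removes it. Let $\mathcal G$ and $\mathcal G_r$ be the transfer functions of the FOM and the ROM. Under (2.4), the transfer functions from source to output are $\mathcal G^\rho=\mathcal G(I+\rho\mathcal G)^{-1}$ and $\mathcal G_r^\rho=\mathcal G_r(I+\rho\mathcal G_r)^{-1}$. By passivity, both are defined for $\operatorname{Re}s>0$.

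**Theorem 3.4 (All inputs).** *In the setting of Theorem 3.3, assume that $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ has full row rank. For $\lambda>0$, the matrix*

$$
\Omega_\lambda=\frac1{4\lambda}(\dot X_\perp-\lambda X_\perp)^\top Q(\dot X_\perp-\lambda X_\perp)
$$

*is admissible. For every trajectory and every $\rho\ge0$, the pH model with $M=M_{\Omega_\lambda}$ satisfies*

$$
\mathcal E(t)\le\|x_\perp(0)\|_Q^2+\int_0^t\big(\lambda\|x_\perp\|_Q^2+\lambda^{-1}\|\dot x_\perp\|_Q^2\big)\,ds.\tag{3.11}
$$

*For $\rho>0$ and $\operatorname{Re}s>0$, it also satisfies*

$$
\|\mathcal G^\rho(s)-\mathcal G_r^\rho(s)\|\le\frac{|s-\lambda|}{2\sqrt{\lambda\rho}}\,\big\|Q^{1/2}(I-\Pi)(sI-A)^{-1}B\,(I+\rho\mathcal G(s))^{-1}\big\|.\tag{3.12}
$$

*Proof.* Expanding the products gives

$$
\Omega_\lambda+S_\perp=\frac1{4\lambda}(\dot X_\perp+\lambda X_\perp)^\top Q(\dot X_\perp+\lambda X_\perp)\succeq0.
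$$

Hence $\Omega_\lambda\succeq-S_\perp\succeq S$, and $\Omega_\lambda$ is admissible. By the rank assumption, every trajectory has a representation (2.9). Then

$$
2c^\top(\Omega_\lambda+S_\perp)c=\frac1{2\lambda}\|\dot x_\perp+\lambda x_\perp\|_Q^2\le\lambda\|x_\perp\|_Q^2+\lambda^{-1}\|\dot x_\perp\|_Q^2,
$$

so (3.7) proves (3.11).

For (3.12), fix $v\in\mathbb C^m$ and put

$$
u=(I+\rho\mathcal G(s))^{-1}v,\qquad x=(sI-A)^{-1}Bu,\qquad y=\mathcal G^\rho(s)v.
$$

Define $u_r,x_r,y_r$ analogously for the ROM. Choose $c\in\mathbb C^N$ with $Xc=x$ and $Uc=u$. Then $\dot Xc=sx$ and $Yc=y$. Apply (3.3) to the real parts and to the imaginary parts of $c$ and $w=\left[\begin{smallmatrix}x_r\\u_r\end{smallmatrix}\right]$, and add the results. This gives

$$
\operatorname{Re}(s)\,\|X_rc-x_r\|_E^2+\rho\|y-y_r\|^2\le c^*\Omega_\lambda c=\frac{|s-\lambda|^2}{4\lambda}\|x_\perp\|_Q^2.
$$

Dropping the first term and maximizing over $\|v\|=1$ completes the proof. ∎

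Taking the supremum over $s$ in (3.12) gives an $\mathcal H_\infty$ bound. By Theorem 3.1, this model agrees with the projected FOM whenever $\dot x_\perp=\lambda x_\perp$. It is therefore the generalized singular perturbation approximation at $\lambda$, whereas intrusive projection imposes $x_\perp=0$. Its computation uses the discarded snapshot components and may be ill-conditioned. The spectral model uses only the projected data.

**Remark 3.5 (Fully discrete version).** Suppose the FOM is integrated by the implicit midpoint rule with steps $h_i$. Use the midpoint states, inputs, outputs, and difference quotients as snapshots, each scaled by $\sqrt{h_i}$. Then (2.5) holds exactly.

Integrate the ROM by the same rule. The grid errors $\eta_i=x_i-Vx_{r,i}$ obey

$$
\|\eta_i\|_Q^2-\|\eta_{i-1}\|_Q^2=2h_i\Big(\frac{\eta_i+\eta_{i-1}}2\Big)^{\!\top}Q\,\frac{\eta_i-\eta_{i-1}}{h_i}.
$$

The proof of Lemma 3.2 thus applies on step $i$ with $c=e_i/\sqrt{h_i}$, where $e_i$ is the $i$th unit vector. After $j$ steps, $\Gamma=\sum_{i\le j}e_ie_i^\top\preceq I$. Hence Theorem 3.3 holds at all grid points with $\kappa=1$, for arbitrary step sizes, with the output integral replaced by the midpoint sum.

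**Remark 3.6 (Inexact derivatives and outputs).** Suppose that only $Z+\Delta$ is available, where $\|\Delta\|\le\epsilon$ and $\epsilon>0$. Form the spectral model of

$$
T'=[T,\ 0],\qquad Z'=[Z+\Delta,\ \epsilon I].
$$

It is pH by Theorem 3.1. The vector $c'=\left[\begin{smallmatrix}c\\-\Delta c/\epsilon\end{smallmatrix}\right]$ satisfies $T'c'=Tc$, $Z'c'=Zc$, and $\int c'c'^\top\preceq2\kappa I$. For $S'=\operatorname{sym}(T'^\top Z')$, subadditivity gives

$$
\operatorname{tr}S'_+\le\operatorname{tr}S_++\|T^\top[\Delta,\ \epsilon I]\|_*\le\operatorname{tr}S_++\sqrt2\,\epsilon\|T\|_*.
$$

Using (3.3) with $c'$ in the proof of Lemma 3.2, we obtain

$$
\mathcal E(t)\le\|x_\perp(0)\|_Q^2+4\kappa\big(\|X_\perp\|_Q\|\dot X_\perp\|_Q+\sqrt2\,\epsilon\|T\|_*\big).
$$

Here $\dot X_\perp$ refers to the exact derivatives.

### 3.3. Learning the Test Basis

Estimate (3.8) is valid for any positive definite matrix in the role of $Q$. We can therefore choose this matrix by minimizing a convex upper bound on the error.

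In this subsection, $\sigma_j$ and $\tau_j$ refer to the Euclidean POD, that is, to the matrix $[\lambda^{1/2}X,\lambda^{-1/2}\dot X]$. Fix $r\le k\le n$ and $\mu>0$. Let $V_k$ contain $k$ leading left singular vectors, and put

$$
J=\begin{bmatrix}I_r\\0\end{bmatrix}\in\mathbb R^{k\times r},\qquad V=V_kJ,\qquad X_k=V_k^\top X,\qquad\dot X_k=V_k^\top\dot X.
$$

Over symmetric $k\times k$ matrices $P\succeq\mu I$, we minimize

$$
\mathcal J(P)=2\operatorname{tr}\Big(\operatorname{sym}\big(X_k^\top P\dot X_k-U^\top Y\big)\Big)_++\sum_{j=r+1}^k\sigma_j^2P_{jj}+\mu\tau_k^2.\tag{3.13}
$$

By (1.2), this is a semidefinite program. After restriction to the joint row space of $X_k,\dot X_k,U,Y$, its matrices have order at most $2(k+m)$. The test basis associated with $P$ is

$$
W=V_kPJ.
$$

**Theorem 3.7 (Unknown Hamiltonian).** *Let the data satisfy (2.5), and let $\left[\begin{smallmatrix}X_k\\U\end{smallmatrix}\right]$ have full row rank. For every $P\succeq\mu I$, the spectral model built from (2.6) with $W=V_kPJ$ is well defined and pH. For every $\rho\ge0$ and every $\kappa$-covered trajectory with $x(0)\in\operatorname{range}V$,*

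$$
\mu\|x(t)-Vx_r(t)\|^2+2\rho\int_0^t\|y-y_r\|^2ds\le\kappa\,\mathcal J(P).\tag{3.14}
$$

*If the FOM is pH with some energy matrix $Q\succeq\mu I$, then*

$$
\inf_{P\succeq\mu I}\mathcal J(P)\le\|Q\|\big(\tau_r^2+2\tau_0\tau_k\big).\tag{3.15}
$$

*Proof.* We have $E=J^\top PJ\succ0$ and $X_r=E^{-1}J^\top PX_k$. The matrix $E^{-1}J^\top P$ has full row rank, so $T$ does too. The ROM is the spectral model for the data $(X_k,\dot X_k,U,Y)$ with energy matrix $P$ and trial basis $J$. Lemma 3.2 applies to these data and the curve $V_k^\top x$.

The $P$-orthogonal projection onto $\operatorname{range}J$ has no larger error in the $P$-norm than coordinate truncation. Moreover,

$$
\lambda X_kX_k^\top+\lambda^{-1}\dot X_k\dot X_k^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2).
$$

The $P$-orthogonal residuals therefore satisfy

$$
2\|X_{k,\perp}\|_P\|\dot X_{k,\perp}\|_P\le\lambda\|X_{k,\perp}\|_P^2+\lambda^{-1}\|\dot X_{k,\perp}\|_P^2\le\sum_{j=r+1}^k\sigma_j^2P_{jj}.
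$$

Since $P\succeq\mu I$, estimate (3.8) gives

$$
\mu\|V_k^\top x(t)-Jx_r(t)\|^2+2\rho\int_0^t\|y-y_r\|^2ds\le\kappa\big(\mathcal J(P)-\mu\tau_k^2\big).
$$

Let $\Pi_k=V_kV_k^\top$ and $\xi=(I-\Pi_k)x$. Since $\xi(0)=0$, (2.9) implies

$$
\|\xi(t)\|^2\le\int_0^t\big(\lambda\|\xi\|^2+\lambda^{-1}\|\dot\xi\|^2\big)ds\le\kappa\tau_k^2.
$$

Now (3.14) follows from $\|x-Vx_r\|^2=\|V_k^\top x-Jx_r\|^2+\|\xi\|^2$.

For (3.15), take the feasible matrix $P=V_k^\top QV_k$. Then

$$
X^\top Q\dot X-X_k^\top P\dot X_k=\big((I-\Pi_k)X\big)^\top Q\dot X+(\Pi_kX)^\top Q(I-\Pi_k)\dot X.
$$

The nuclear norm of this difference is at most

$$
\|Q\|\Big(\|(I-\Pi_k)X\|_F\|\dot X\|_F+\|X\|_F\|(I-\Pi_k)\dot X\|_F\Big)\le\|Q\|\tau_0\tau_k.
$$

The last step is the Cauchy–Schwarz inequality with weights $\lambda^{\pm1/2}$. Because $S_Q\preceq0$, the first term of (3.13) is at most $2\|Q\|\tau_0\tau_k$. Because $P_{jj}\le\|Q\|$ and $\mu\le\|Q\|$, the remaining terms sum to at most $\|Q\|\tau_r^2$. ∎

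If $k$ is chosen with $\tau_0\tau_k\le\tau_r^2$, the right-hand side of (3.15) is at most $3\|Q\|\tau_r^2$. If $\tau_j\le\tau_0q^j$ for some $q<1$, then $k=2r$ gives $3\|Q\|\tau_0^2q^{2r}$. The ROM has order $r$ in either case. Estimate (3.14) is computable and holds for every feasible $P$, so the program need not be solved exactly.

**Remark 3.8 (All stable systems).** Assume only that $A$ is Lyapunov stable, with $B$ arbitrary and no outputs recorded. Set $\mu=1$ and minimize (3.13) jointly over $P$ and $Y$. This is still a semidefinite program. For any $Y$, Lemma 3.2 applies with the auxiliary signal $y=Yc$. Hence (3.14) remains true with $\rho=0$.

Now let $Q\succ0$ satisfy $\operatorname{sym}(QA)\preceq0$, normalized so that its smallest eigenvalue is one. With the output $B^\top Qx$, the FOM is pH, so (3.15) applies to the choice $Y=B^\top QX$. The optimal value is therefore at most

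$$
\operatorname{cond}(Q)\,\big(\tau_r^2+2\tau_0\tau_k\big)
$$

for every Lyapunov matrix $Q$. The method uses only $X$, $\dot X$, and $U$.

### 3.4. Nonquadratic Hamiltonians

Consider the nonlinear pH system

$$
\begin{bmatrix}\dot x\\-y\end{bmatrix}=\mathcal M\begin{bmatrix}\nabla H(x)\\u\end{bmatrix},\qquad\operatorname{sym}\mathcal M\preceq0.
$$

As in [8], the Hamiltonian $H$ is known and the constant matrix $\mathcal M$ is unknown. We assume that $H\in C^2(\mathbb R^n)$, that $\alpha I\preceq\nabla^2H\preceq\beta I$ with $\alpha>0$, and that $\nabla^2H$ is Lipschitz with constant $L$.

Let $F$ contain the snapshots of $\nabla H(x)$, weighted like the other data. For $V^\top V=I$, set

$$
T=\begin{bmatrix}V^\top F\\U\end{bmatrix},\qquad Z=\begin{bmatrix}V^\top\dot X\\-Y\end{bmatrix}.
$$

In this subsection, $\perp$ denotes multiplication by $I-VV^\top$. The ROM

$$
\begin{bmatrix}\dot x_r\\-y_r\end{bmatrix}=M_{S_+}\begin{bmatrix}V^\top\nabla H(Vx_r)\\u\end{bmatrix},\qquad x_r(0)=V^\top x(0),
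$$

is pH with Hamiltonian $H(Vx_r)$, by Theorem 3.1.

**Theorem 3.9 (Nonlinear error bound).** *Let $T$ have full row rank. Consider a trajectory with $x(0)\in\operatorname{range}V$ that satisfies (2.8) with $\nabla H(x)$ and $F$ in place of $x$ and $X$. Then*

$$
\|x(t)-Vx_r(t)\|\le\sqrt{\frac\kappa\alpha}\,\exp\Big(\frac L{2\alpha}\int_0^t\|\dot x\|\,ds\Big)\Big(\sqrt{2\|F_\perp\|_F\|\dot X_\perp\|_F}+2\sqrt{\beta t}\,\|\dot X_\perp\|_F\Big).
$$

*Proof.* The proof of Lemma 2.2 gives $c$ with

$$
(\nabla H(x),\dot x,u,y)=(Fc,\dot Xc,Uc,Yc),\qquad\int_0^{t_f} cc^\top dt\preceq\kappa I.
$$

Since $S+\operatorname{sym}(F_\perp^\top\dot X_\perp)=\operatorname{sym}(F^\top\dot X-U^\top Y)\preceq0$, (1.3) yields $\operatorname{tr}S_+\le\|F_\perp\|_F\|\dot X_\perp\|_F$.

Put $\hat x=Vx_r$ and $g=\nabla H(\hat x)-\nabla H(x)$, and define the relative energy

$$
\mathcal R=H(\hat x)-H(x)-\nabla H(x)^\top(\hat x-x).
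$$

Strong convexity gives $\|\hat x-x\|^2\le2\mathcal R/\alpha$. Convexity and the $\beta$-Lipschitz gradient give $\|g\|^2\le2\beta\mathcal R$; see [20, Thm. 2.1.5]. Differentiation yields

$$
\begin{aligned}
\dot{\mathcal R}&=g^\top V\dot x_r-\dot x^\top\nabla^2H(x)(\hat x-x)\\
&=g^\top V(\dot x_r-V^\top\dot x)-g^\top\dot x_\perp+\dot x^\top\big(g-\nabla^2H(x)(\hat x-x)\big).
\end{aligned}
$$

The first term is at most $c^\top S_+c$, by (3.3) with $w=\left[\begin{smallmatrix}V^\top\nabla H(\hat x)\\u\end{smallmatrix}\right]$. The last is at most $\frac L2\|\dot x\|\|\hat x-x\|^2$, by Taylor's theorem. Hence

$$
\dot{\mathcal R}\le c^\top S_+c+\sqrt{2\beta\mathcal R}\,\|\dot x_\perp\|+\frac L\alpha\|\dot x\|\,\mathcal R.
$$

Let $a(s)=\frac L\alpha\int_0^s\|\dot x\|$ and $\zeta^2=\max_{s\le t}e^{-a(s)}\mathcal R(s)$, with $\zeta\ge0$. Multiply by $e^{-a}$ and integrate. Using $\mathcal R(0)=0$ and $\int_0^t\|\dot x_\perp\|\le\sqrt{\kappa t}\,\|\dot X_\perp\|_F$, we get

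$$
\zeta^2\le\kappa\operatorname{tr}S_++\zeta\sqrt{2\beta\kappa t}\,\|\dot X_\perp\|_F.
$$

Therefore $\zeta\le\sqrt{\kappa\operatorname{tr}S_+}+\sqrt{2\beta\kappa t}\,\|\dot X_\perp\|_F$. The claim follows from $\|x(t)-\hat x(t)\|\le\sqrt{2/\alpha}\,e^{a(t)/2}\zeta$. ∎

## 4. Analytical Examples

### 4.1. Failure of Intrusive Projection and Least Squares

For $0<\varepsilon<1$, consider a mass $\varepsilon^2$ on a unit spring, with force input and velocity output:

$$
\dot x_1=x_2/\varepsilon,\qquad\dot x_2=(u-x_1)/\varepsilon,\qquad y=x_2/\varepsilon.
$$

This system is lossless with $Q=I$. On $[0,2\pi]$ it has the trajectory

$$
x_1=1-\cos t,\quad x_2=\varepsilon\sin t,\quad u=1-(1-\varepsilon^2)\cos t,\quad y=\sin t,
$$

which starts from rest. Take $N\ge3$ snapshots at the times $2\pi i/N$, scaled by $\sqrt{2\pi/N}$. This quadrature is exact for trigonometric polynomials of degree two. Hence $\kappa=1$, and

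$$
XX^\top=\operatorname{diag}(3\pi,\pi\varepsilon^2),\qquad\dot X\dot X^\top=\operatorname{diag}(\pi,\pi\varepsilon^2).
$$

With or without derivative snapshots, the POD basis of order one is $V=W=e_1$. For $\lambda=1$ we have $\tau_1^2=2\pi\varepsilon^2$.

**Proposition 4.1.** *For these data, each of the following methods returns $M=0$:*

1. *intrusive projection with $W=QV$;*
2. *Petrov–Galerkin OpInf, with or without a Tikhonov penalty on $M$;*
3. *least squares under the constraint $\operatorname{sym}M\preceq0$, whether $E>0$ is fixed as in [10] or optimized as in [2].*

*With $u_r=u$, their maximal state error is $2$. The maximal state error of the spectral model is at most $\sqrt{2\pi}\,\varepsilon$.*

*Proof.* We have $V^\top AV=0$, $V^\top B=0$, $CV=0$, and $D=0$. Thus the intrusive model is zero.

The rows of $T$ are independent combinations of the sampled functions $1$ and $\cos t$. For every $E>0$, both rows of $Z$ are multiples of the sampled $\sin t$. Hence $ZT^\top=0$, and

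$$
\|Z-MT\|_F^2=\|Z\|_F^2+\|MT\|_F^2.
$$

The unique minimizer is $M=0$, which also satisfies the constraint and minimizes the penalty. In all three cases $x_r\equiv0$, so the maximal error is $\|x(\pi)\|=2$. The last assertion is (3.10). ∎

Letting $\varepsilon\to0$ shows that none of these methods satisfies (3.10) with any universal constant.

The spectral model can also be checked directly. Let $v_1,v_{\cos},v_{\sin}\in\mathbb R^N$ be the scaled samples of $1,\cos t,\sin t$. Then $S=-\varepsilon^2\operatorname{sym}(v_{\cos}v_{\sin}^\top)$, so $\ker S_+$ contains $v_1$ and $v_{\cos}+v_{\sin}$. The identity $MTc=Zc$ for these two vectors gives

$$
\varepsilon^2\dot x_r=u-x_r,\qquad y_r=(u-x_r)/\varepsilon^2.
$$

The method has replaced the unresolved mass by a small damper. The error $\delta=x_1-x_r$ solves $\varepsilon^2\dot\delta=-\delta+\varepsilon^2(\sin t-\cos t)$ with $\delta(0)=0$, so $|\delta|\le\sqrt2\,\varepsilon^2$.

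### 4.2. Optimality of the Constant

**Proposition 4.2.** *Let $r\ge1$, $\lambda>0$, and $\theta<1$. There are a pH system with $Q=I$, a trajectory from rest, and snapshots with $\kappa=1$ such that the POD basis satisfies the rank assumption, $\tau_r>0$, and*

$$
\max_t\operatorname{dist}(x(t),\mathcal V)^2\ge\theta\,\tau_r^2
$$

*for every subspace $\mathcal V$ of dimension $r$.*

*Proof.* Take $n=m=r+1$, the system $\dot x=u$, $y=x$, and the trajectory

$$
x_j(t)=\sin(j\pi t/t_f)\quad(j\le r),\qquad x_n(t)=\varepsilon\sinh(\lambda t).
$$

By Carathéodory's theorem, finitely many weighted samples give equality in (2.8) with $\kappa=1$.

The components $x_j$ are orthogonal for the inner product $\int(\lambda fg+\lambda^{-1}\dot f\dot g)$. This is standard for two sine functions. For $x_j$ and $x_n$, the integrand is the derivative of $\varepsilon x_j(t)\cosh(\lambda t)$, which vanishes at both endpoints.

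For small $\varepsilon$, the POD space is therefore spanned by the first $r$ coordinate vectors. With $h=\varepsilon\sinh(\lambda t_f)$,

$$
\tau_r^2=\varepsilon^2\lambda\int_0^{t_f}\cosh(2\lambda t)\,dt=\frac{h^2}{\tanh(\lambda t_f)}.
$$

The functions $x_1,\dots,x_r,\dot x_1,\dots,\dot x_n$ are linearly independent, so $T$ has full row rank.

Let $\nu=(\nu',\nu_n)$ be a unit normal of $\mathcal V$, and put $d=\max_t|\nu^\top x(t)|$. Evaluation at $t_f$ gives $d\ge|\nu_n|h$. The root mean square of $\sum_{j\le r}\nu_jx_j$ is $\|\nu'\|/\sqrt2$, so also $d\ge\|\nu'\|/\sqrt2-h$. If $d\le h$, it follows that $\|\nu'\|^2\le8h^2$. In all cases, therefore,

$$
d^2\ge(1-8h^2)h^2=(1-8h^2)\tanh(\lambda t_f)\,\tau_r^2.
$$

Choose first $t_f$ large and then $\varepsilon$ small. ∎

Thus the constant in (3.10) cannot be lowered by changing the trial space, by using nonlinear reduced dynamics, or by granting access to the FOM.

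## 5. Conclusions

For a passive linear system, a subspace that captures the state and derivative snapshots carries a passive model that is accurate on the trajectories covered by the data. Under the usual rank condition, this model is obtained in closed form from the projected snapshots. Its squared pointwise error is bounded by the POD tail with the optimal constant. Neither intrusive projection nor least-squares inference has this property. When the Hamiltonian is unknown, minimizing the same error estimate yields a test basis with a computable certificate and an a priori bound.

The inferred model may have dissipation and feedthrough even if the FOM has neither. The output bounds require resistive coupling, and inexact data enter the state error bound through a square root. All results here are analytical, and performance on large benchmarks remains to be tested.
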